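# A CLASS OF PRE-INVEX QUARTICS AND NP-HARD PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Pre-invex programs on $\mathbb R^n$ with polynomial data and a polyhedral constraint cone are considered. Up to degree three, a program of finite value attains its minimum and has no duality gap, as in the convex case. Examples of degree four are given for which each conclusion fails. Approximating the value of a quartic pre-invex program is shown to be NP-hard, even when the Slater condition holds and the kernel can be evaluated in polynomial time.

## 1. Introduction

Let $K\subseteq\mathbb R^m$ be a closed convex cone with dual cone $K^\star$. Following Weir and Jeyakumar [**14**] (see also Ben-Israel and Mond [**3**]), a function $F\colon\mathbb R^n\to\mathbb R^m$ is called *$K$-pre-invex* if there is a *kernel* $\eta\colon\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ such that, for all $x,y$ and $0\leqslant\lambda\leqslant1$,

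$$\lambda F(x)+(1-\lambda)F(y)-F(y+\lambda\eta(x,y))\in K. \tag{1.1}$$

When $K=\mathbb R_+$ the function is called *pre-invex*. No continuity is required of $\eta$. It follows from (1.1) that $F(\mathbb R^n)+K$ is convex and that a differentiable $F$ is *$K$-invex*, that is,

$$F(x)-F(y)-F'(y)\eta(x,y)\in K. \tag{1.2}$$

A real function is invex exactly when all its stationary points are global minima (Craven and Glover [**6**]).

Consider the programs

(P) minimise $f(x)$ subject to $-g(x)\in K$,

(D) maximise $\varphi(v)=\inf_x\{f(x)+vg(x)\}$ subject to $v\in K^\star$.

We call (P) *pre-invex* if $f$ is pre-invex and $g$ is $K$-pre-invex with the same kernel. Its *value* is the infimum of $f$ on the feasible set. The *Slater condition* holds if $-g(x)\in\operatorname{int}K$ for some $x$. Throughout, $x$ ranges over all of $\mathbb R^n$, the cone $K$ is polyhedral, and $f$ and $g$ are polynomials. The larger of their degrees is the *degree* of (P).

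Weir and Jeyakumar extended the main theorems of convex programming to pre-invex programs. Their saddlepoint, Kuhn-Tucker and Wolfe duality theorems concern a point at which the minimum is attained, and their Lagrangian duality theorem assumes the Slater condition. For convex polynomials and inequality constraints much more is true. A finite value is always attained (Belousov and Klatte [**2**]). A feasible program has the same value as (D), with no constraint qualification (Rockafellar [**11**]). Recently Slot, Steurer and Wiedmer [**12**] showed that one can decide in polynomial time whether a convex polynomial is bounded below on a polyhedron and, if it is, minimise it to any prescribed accuracy.

We ask whether the theory of [**14**] admits these three improvements. The first two hold up to degree three (Theorem 2.2) and fail in degree four (Theorems 2.4 and 2.5). The main result is that, unless $\mathrm P=\mathrm{NP}$, the third also fails in degree four. It is NP-hard to decide whether a pre-invex quartic is bounded below, and whether a quartic pre-invex program satisfying the Slater condition has value $0$ or $1$ (Theorems 3.3 and 3.4). Both statements remain true if a polynomial-time algorithm for the kernel is supplied. For non-negative polynomials without constraints we obtain hardness in degree sixteen, with no assertion about computing the kernel (Theorem 3.5). The examples use the unboundedness of $\mathbb R^n$, and nothing is claimed for bounded domains.

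Murty and Kabadi [**9**] proved that deciding boundedness is NP-hard for general quartics. The closest result known to us is that of Ahmadi and Hall [**1**, Proposition 14], who showed that computing a stationary point remains hard for functions which are bounded below and have only globally minimal stationary points. That result concerns invex functions, and pre-invexity is a much stronger requirement.

To see the difference, let $B$ be a positive polynomial with infimum zero and no stationary point. Then $B(z)+p(x)$ is invex for *every* polynomial $p$, and has the same infimum as $p$. However, if $p$ has a strict local minimum $x_0$ which is not global and $B(z)$ is small, every path from $(z,x_0)$ to a value below $p(x_0)$ must first rise above its initial value. A pre-invex function must have a straight segment from every point to every lower level that it attains, along which it stays below the chord. The work below lies in providing these segments.

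## 2. Pre-invex polynomials and duality

This section treats attainment and the duality gap. We first prove a closedness theorem for degree at most three, by an induction in the manner of the facial reduction of Borwein and Wolkowicz [**4**]. We then give a method for constructing pre-invex quartics. The separation theorems used, and the closedness of sums of polyhedral cones, may be found in [**10**, Sections 11 and 19]. The Euclidean norm is written $|\cdot|$.

A polynomial of degree at most three which is bounded below on an affine space has no cubic part, and so is a convex quadratic. It attains its minimum on an affine subspace, and exceeds that minimum by at least a positive multiple of the squared distance to the subspace.

THEOREM 2.1. *Let $K$ be a polyhedral cone and let $F\colon\mathbb R^n\to\mathbb R^m$ be a $K$-pre-invex polynomial map of degree at most three. Then $U=F(\mathbb R^n)+K$ is closed.*

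PROOF: We use induction on $n+\dim K$. Let $b\in\operatorname{cl}U$. Since $U$ is convex, it contains the relative interior of $\operatorname{cl}U$; this settles in particular the case $n+\dim K=0$. If $b$ is not in that relative interior, there is a linear functional $\tau$, not constant on $U$, with $\inf\tau(U)=\tau b$. Then $\tau\in K^\star$, and $\tau F$ is a convex quadratic which takes its minimum $\tau b$ on an affine subspace $T$. Put $K_1=K\cap\ker\tau$. As $\tau$ is not constant on $U$,
$$\dim T+\dim K_1<n+\dim K.$$

For $x,y\in T$, applying $\tau$ to (1.1) shows that $y+\lambda\eta(x,y)\in T$ and that the left side of (1.1) lies in $K_1$. Thus $F$ is $K_1$-pre-invex on $T$, and by induction the convex set $F(T)+K_1$ is closed. Suppose that it does not contain $b$. By strict separation there is $\sigma\in K_1^\star$ with $\sigma b<\inf_T\sigma F$. This infimum is attained, say at $y\in T$.

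Choose $b_k\in F(x_k)+K$ with $b_k\to b$, and put $\eta_k=\eta(x_k,y)$. By (1.1) and (1.2),
$$b_k-F(y+\eta_k)\in K,\qquad b_k-F(y)-F'(y)\eta_k\in K.$$
The first inclusion gives $\tau F(y+\eta_k)\to\tau b$, so the distance from $\eta_k$ to the linear subspace $T-y$ tends to zero. The second then shows that $b-F(y)$ lies in the closure of $F'(y)(T-y)+K$. This cone is polyhedral, hence closed, so
$$b=F(y)+F'(y)\zeta+\kappa\qquad\text{for some }\zeta\in T-y,\ \kappa\in K.$$
Since $\tau F(y)=\tau b$ and $\tau F'(y)=0$, we have $\kappa\in K_1$. Since also $\sigma F'(y)\zeta=0$, it follows that $\sigma b\geqslant\sigma F(y)$, a contradiction. Hence $b\in F(T)+K_1\subseteq U$. ∎

THEOREM 2.2. *Let (P) be pre-invex, of degree at most three, with $K$ polyhedral and with finite value $\mu$. Then (P) attains its minimum, and the supremum in (D) is $\mu$.*

PROOF: By Theorem 2.1 the convex set $U=(f,g)(\mathbb R^n)+(\mathbb R_+\times K)$ is closed. It therefore contains $(\mu,0)$, which proves attainment. If $\mu_1<\mu$ then $(\mu_1,0)\notin U$, so there are $\tau\geqslant0$ and $v\in K^\star$ with $\inf(\tau f+vg)>\tau\mu_1$. Evaluation at a feasible point shows that $\tau\neq0$. Thus $\varphi(v/\tau)>\mu_1$, and weak duality completes the proof. ∎

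**Remark.** The inequality $\varphi(v)\geqslant\mu_1$ says that the cubic terms of $f+vg-\mu_1$ vanish and that the remaining quadratic is non-negative. Hence the value in Theorem 2.2 is that of an explicit semidefinite program.

We now pass to degree four. For a polynomial map $Q\colon\mathbb R^n\to\mathbb R^m$ of degree at most two, define
$$G_Q(y,u,V)=|u|^2+|Q(y)+Vu|^2,\qquad u\in\mathbb R^2,\quad V\in\mathbb R^{m\times2}.$$
The new variables turn a first-order condition on $Q$ into an inequality along a whole segment. We shall use the identity
$$r(\lambda)=(1-\lambda)^2r(0)+\lambda(1-\lambda)\bigl(2r(0)+r'(0)\bigr), \tag{2.1}$$
valid for every vector polynomial $r$ of degree at most two with $r(1)=0$.

LEMMA 2.3. *Let a point $(y,u,V)$ and a direction $d\in\mathbb R^n$ be given. Suppose that $u\neq0$ or that*
$$|2Q(y)+Q'(y)d|\leqslant|Q(y)|. \tag{2.2}$$
*Then for each $\varepsilon>0$ there are $d_u$ and $d_V$ such that, for $0\leqslant\lambda\leqslant1$,*
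$$G_Q(y+\lambda d,\,u+\lambda d_u,\,V+\lambda d_V)\leqslant(1-\lambda)G_Q(y,u,V)+\lambda\varepsilon. \tag{2.3}$$

PROOF: Let $e=(-u_2,u_1)$ if $u\ne0$, and $e=(1,0)$ otherwise. For $0<\delta\leqslant1$ put $d_u=\delta e-u$ and
$$r(\lambda)=Q(y+\lambda d)+(V+\lambda d_V)\bigl((1-\lambda)u+\lambda\delta e\bigr).$$
This has degree at most two, and
$$r(1)=Q(y+d)+\delta Ve+\delta d_Ve,\qquad r'(0)=Q'(y)d+V(\delta e-u)+d_Vu.$$
Prescribe $d_Ve$ so that $r(1)=0$. If $u\neq0$ then $u$ and $e$ are independent, and we also prescribe $d_Vu$ so that $2r(0)+r'(0)=0$. If $u=0$, then (2.2) gives $|2r(0)+r'(0)|\leqslant|r(0)|+\delta|Ve|$. In both cases (2.1) yields
$$|r(\lambda)|\leqslant(1-\lambda)\bigl(|r(0)|+\lambda\delta|Ve|\bigr). \tag{2.4}$$
Consequently
$$\begin{aligned}|r(\lambda)|^2&\leqslant(1-\lambda)|r(0)|^2+\lambda\delta\bigl(|r(0)|^2+2|Ve|^2\bigr),\\ |u+\lambda d_u|^2&\leqslant(1-\lambda)|u|^2+\lambda\delta|e|^2.\end{aligned}$$
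Take $\delta=\min\{1,\ \varepsilon/(|e|^2+|r(0)|^2+2|Ve|^2)\}$ and add. ∎

Consider the map
$$H(y)=(y_1,\ y_1y_2-1,\ y_2-2-y_1y_3),\qquad y\in\mathbb R^3,$$
which is modelled on Broughton's polynomial $x+x^2y$ without stationary points [**5**]. Put $B=G_H$ and write $z=(y,u,V)\in\mathbb R^{11}$.

THEOREM 2.4. *The quartic $B$ is pre-invex and positive on $\mathbb R^{11}$, and its infimum is zero. It has no stationary point.*

PROOF: The first two components of $H$ have no common zero, so $B>0$. We show that for each $y$ some $d$ satisfies (2.2) with $Q=H$. If $y_1\neq0$ then $\det H'(y)=-y_1^2\neq0$, and we solve $H'(y)d=-2H(y)$. If $y_1=0$ then
$$H(y)=(0,-1,y_2-2),\qquad H'(y)d=(d_1,\ y_2d_1,\ d_2-y_3d_1).$$
Take $d_1=2y_2/(1+y_2^2)$, $d_2=y_3d_1-2(y_2-2)$ and $d_3=0$. Then
$$|2H(y)+H'(y)d|=\frac2{\sqrt{1+y_2^2}}\leqslant\sqrt{1+(2-y_2)^2}=|H(y)|,$$
by the Cauchy-Schwarz inequality applied to $2=y_2\cdot1+1\cdot(2-y_2)$.

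Thus a segment satisfying (2.3) exists at every point and for every $\varepsilon>0$. Setting $\lambda=1$ gives $\inf B=0$. Choosing $\varepsilon=B(\bar z)$ gives a kernel value $\eta(\bar z,z)$. By (1.2), a stationary point would be a global minimum, and there is none. ∎

**Remark.** The program of minimising $B$ subject to $-1\leqslant0$ has finite value and satisfies the Slater condition, but its Wolfe dual has no feasible point. So in [**14**, Theorem 2.6] attainment cannot be replaced by finiteness of the value, even for quartics.

THEOREM 2.5. *There is a pre-invex program on $\mathbb R^{30}$, with a convex quadratic objective and one quartic inequality constraint, which attains the minimum $1$ while $\varphi(v)=0$ for every $v\geqslant0$.*

PROOF: For $w=(t,q,y,u,V)\in\mathbb R\times\mathbb R^2\times\mathbb R^{11}$ define
$$J(w)=(q-tu,\ tq,\ H(y)+Vu)\in\mathbb R^2\times\mathbb R^2\times\mathbb R^3,$$
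and consider
$$\text{minimise } f=(2t-1)^2\ \text{ subject to }\ g=G_J(w,\hat u,\hat V)\leqslant0.$$
Feasibility means $\hat u=0$ and $J(w)=0$. Since $H$ has no zero, this forces $u\neq0$, and then $t^2u=0$ forces $t=0$. Conversely, $J$ vanishes when $t=0$, $q=0$, $u\neq0$ and $Vu=-H(y)$. So the minimum is $1$.

We construct two segments from an arbitrary point:

(i) for each $\varepsilon>0$, one ending with $t=\frac12$ on which $g(\lambda)\leqslant(1-\lambda)g(0)+\lambda\varepsilon$;

(ii) one ending with $t=0$ on which $g(\lambda)\leqslant(1-\lambda)g(0)$.

Here $g(\lambda)$ denotes the value along the segment. As $f$ is convex, (i) with $\varepsilon=g(x)$ supplies a common kernel towards any infeasible $x$, and (ii) supplies one towards any feasible $x$. Also (i) shows that $\varphi(v)=0$ for $v\geqslant0$.

For (i), by Lemma 2.3 it suffices to satisfy (2.2) for $J$ with a direction $d=(\tau,d_q,d_y,d_u,d_V)$ in which $\tau=\frac12-t$. The three blocks of $2J+J'd$ are
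$$\begin{gathered}2(q-tu)+d_q-\tau u-td_u,\qquad 2tq+\tau q+td_q,\\ 2(H(y)+Vu)+H'(y)d_y+Vd_u+d_Vu.\end{gathered}$$
If $tu\neq0$, take $d_y=0$ and choose $d_q$, $d_u$, $d_V$ in turn to annul the second, first and third blocks. If $tu=0$, take
$$d_u=0,\qquad d_q=\tau u-2q-\frac{t\tau q}{1+t^2}.$$
The first two blocks become $(-t\tau q,\ \tau q)/(1+t^2)$. Since $|\tau|\leqslant1+t^2$, their norm is at most $|q|\sqrt{1+t^2}$, which is the norm of the first two blocks of $J$. If $u\neq0$, the third block can be annulled by $d_V$. If $u=0$, the choice of $d_y$ in the proof of Theorem 2.4 makes its norm at most $|H(y)|$. This proves (i).

For (ii) we first find a segment $w(\lambda)$ with
$$|J(w(\lambda))|^2\leqslant(1-\lambda)|J(w)|^2. \tag{2.5}$$
Multiply $t$ and $q$ by $1-\lambda$. If $u\neq0$, keep $y$ and $u$ fixed and move $V$ linearly so that $H(y)+Vu$ is multiplied by $1-\lambda$. Then (2.5) holds.

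If $u=0$, move $(y,u,V)$ as in the proofs of Theorem 2.4 and Lemma 2.3, so that $u(\lambda)=\lambda\delta e$. The first two blocks of $J$ become $(1-\lambda)(q-\lambda\delta te)$ and $(1-\lambda)^2tq$, and the third obeys (2.4). Hence
$$|J(w(\lambda))|\leqslant(1-\lambda)\bigl(|J(w)|+\lambda\delta(|t|+|Ve|)\bigr).$$
Here $|J(w)|\geqslant|H(y)|>0$. For small $\delta$ the right side is therefore at most $(1-\lambda)(1+\lambda/2)|J(w)|$, and (2.5) follows from $(1-\lambda)(1+\lambda/2)^2\leqslant1$.

If $\hat u=0$, keeping $\hat u$ and $\hat V$ fixed now gives (ii). Otherwise use $(1-\lambda)\hat u$ and $\hat V+\lambda W$. The polynomial
$$r(\lambda)=J(w(\lambda))+(1-\lambda)(\hat V+\lambda W)\hat u$$
vanishes at $1$, and $W\hat u$ can be chosen so that $2r(0)+r'(0)=0$. Then $r(\lambda)=(1-\lambda)^2r(0)$ by (2.1), and (ii) follows. ∎

## 3. Pre-invex polynomials and computational complexity

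Let $\Gamma$ be a graph with vertices $1,\dots,n$ and edge set $E$, and let $\ell$ be an integer with $1\leqslant\ell\leqslant|E|$. Call $s\in\{-1,1\}^n$ a *large cut* if $s_i\neq s_j$ for at least $\ell$ edges $ij$. Deciding whether a large cut exists is NP-complete (Garey, Johnson and Stockmeyer [**7**]). Polynomials are given by their rational coefficients, and time is measured in the Turing model.

In this section we associate with $(\Gamma,\ell)$ a quartic which is pre-invex whether or not a large cut exists. We encode the cuts in a quartic form by the usual penalty method, add many copies of this form in separate variables, and then add $B$. Related devices occur in the study of neural networks, where extra variables are used to remove local minima (Liang, Sun, Lee and Srikant [**8**]) and many copies of a unit are used to obtain continuous descent paths (Venturi, Bandeira and Bruna [**13**]). Here the paths must be straight and must satisfy (1.1).

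Put $L=16n^4$, $M=8L^2$ and $p=Mp_1+p_2$, where
$$p_1(x)=n\sum_{i=1}^nx_i^4-|x|^4,\qquad p_2(x)=x_1^2\Bigl((4\ell-2)x_1^2-\sum_{ij\in E}(x_i-x_j)^2\Bigr).$$
For a sign vector $s$ we have $p(s)=p_2(s)$. This is at most $-2$ if $s$ is a large cut, and at least $2$ otherwise. Let $\operatorname{sgn}x$ be the vector of signs of the coordinates of $x$, with the sign of $0$ taken as $1$.

LEMMA 3.1. *If $p(x)<0$ then $\operatorname{sgn}x$ is a large cut. Moreover $|\nabla p(x)|\geqslant|x|^3/n^2$ for all $x$.*

PROOF: By homogeneity we may suppose $|x|^2=n$; the second assertion then reads $|\nabla p(x)|\geqslant n^{-1/2}$. The absolute values of the coefficients of $p_2$ have sum at most $4n^2$, so $|p_2|\leqslant L$ and $|\nabla p_2|\leqslant L$ on the ball of radius $\sqrt n$. Put $s=\operatorname{sgn}x$ and $\sigma=\bigl(\sum_i(x_i^2-1)^2\bigr)^{1/2}$. Then $|x-s|\leqslant\sigma$, and
$$p_1(x)=n\sigma^2,\qquad \frac{\partial p_1}{\partial x_i}(x)=4nx_i(x_i^2-1),\qquad|p_2(x)-p_2(s)|\leqslant L\sigma.$$
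If $s$ is not a large cut, then
$$p(x)\geqslant Mn\sigma^2-L\sigma+2\geqslant2-\frac{L^2}{4Mn}>0.$$
This proves the first assertion.

If $\sigma\geqslant\frac12$ then $p(x)\geqslant M/4-L\geqslant1$. If $\sigma\leqslant L/(Mn)$ then $|p(x)-p_2(s)|\leqslant2L^2/(Mn)\leqslant1$, so again $|p(x)|\geqslant1$. In both cases Euler's identity $x\cdot\nabla p(x)=4p(x)$ gives $|\nabla p(x)|\geqslant4n^{-1/2}$. In the remaining case every $|x_i|$ exceeds $\frac12$, and
$$|\nabla p(x)|\geqslant2Mn\sigma-L\geqslant L.\qquad∎$$

Let $C$ be the sum of the absolute values of the coefficients of $p$, and put
$$\gamma=\frac1{Cn^2},\qquad N=10^4\gamma^{-3},\qquad k=N^2.$$
The integers $C$, $N$ and $k$ are bounded by a polynomial in $n$. For $X=(x^0,\dots,x^k)$, with *blocks* $x^j\in\mathbb R^n$, and $w=(z,X)$, define
$$P(X)=\sum_{j=0}^kp(x^j),\qquad h(w)=B(z)+P(X). \tag{3.1}$$

A large cut gives a descending ray from every point. The smallest block is sent in the direction of the cut, and any initial increase that this causes is offset by a slow descent of all the other blocks.

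LEMMA 3.2. *Suppose that $s$ is a large cut. Then for each $w$ there are a vector $\xi$ and a number $\alpha>0$ such that*
$$h(w+t\xi)\leqslant h(w)-\alpha(t+t^4)\qquad\text{for all }t\geqslant0. \tag{3.2}$$

PROOF: Write $\tilde p=p/C$ and let $\|\cdot\|$ be the maximum norm. For any sign vector $v$, the coefficient of $t^i$ in $\tilde p(x+tv)$ has absolute value at most $\binom4i\|x\|^{4-i}$. For $a,t\geqslant0$ we have
$$6a^2t^2+4at^3\leqslant\tfrac\gamma2t^4+4000\gamma^{-2}a^3t, \tag{3.3}$$
$$6a^2t^2+4at^3\leqslant\tfrac\gamma2a^3t+4000\gamma^{-2}t^4. \tag{3.4}$$
In (3.3) the first term on the right suffices when $a\leqslant\gamma t/20$, and the second suffices otherwise. For (3.4) distinguish in the same way whether $t\leqslant\gamma a/20$. Put $A=4004\gamma^{-2}$.

Renumber the blocks so that $\rho=\|x^0\|$ is the least of their norms. Since $\tilde p(s)\leqslant-\gamma$, (3.3) gives
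$$\tilde p(x^0+ts)-\tilde p(x^0)\leqslant A\rho^3t-\tfrac\gamma2t^4.$$
For $j\geqslant1$ let $v^j=-\operatorname{sgn}\nabla p(x^j)$. By Lemma 3.1, $\nabla\tilde p(x^j)\cdot v^j\leqslant-\gamma\|x^j\|^3$. Hence, by (3.4),
$$\tilde p\Bigl(x^j+\frac tNv^j\Bigr)-\tilde p(x^j)\leqslant-\frac{\gamma\rho^3t}{2N}+\frac{At^4}{N^4}.$$
Put $\Xi=(s,v^1/N,\dots,v^k/N)$ and $\kappa=C\gamma/4$. Adding these inequalities gives
$$P(X+t\Xi)-P(X)\leqslant C\Bigl(A-\frac{\gamma N}2\Bigr)\rho^3t-C\Bigl(\frac\gamma2-\frac A{N^2}\Bigr)t^4\leqslant-\kappa t^4,$$
because $\gamma N/2\geqslant A$ and $A/N^2\leqslant\gamma/4$.

The linear decrease comes from $B$. By Theorem 2.4, $\beta=|\nabla B(z)|^2>0$. Write
$$B(z-t\nabla B(z))-B(z)=-\beta t+c_2t^2+c_3t^3+c_4t^4,$$
and put $c=1+|c_2|+|c_3|+|c_4|$ and $\theta=\min\{1,\beta/(2c),\kappa/(2c)\}$. Since $t^i\leqslant t+t^4$ for $1\leqslant i\leqslant4$,
$$B(z-t\theta\nabla B(z))-B(z)\leqslant-\beta\theta t+c\theta^2(t+t^4)\leqslant-\tfrac12\beta\theta t+\tfrac12\kappa t^4.$$
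Thus (3.2) holds with $\xi=(-\theta\nabla B(z),\Xi)$ and $\alpha=\frac12\min\{\beta\theta,\kappa\}$. ∎

THEOREM 3.3. *The quartic $h$ has integer coefficients bounded by a polynomial in $n$, and can be constructed from $(\Gamma,\ell)$ in polynomial time. It has the following properties.*

(i) *It is pre-invex, with a kernel $\eta(\bar w,w)$ which a single algorithm computes exactly, in polynomial time, from $\Gamma$, $\ell$ and rational $\bar w$, $w$.*

(ii) *If there is no large cut, then $h$ is positive with infimum zero. Otherwise $h$ is unbounded below.*

*Hence it is NP-hard to decide whether a quartic, known to be pre-invex on the whole space, is bounded below, even when such an algorithm for its kernel is supplied.*

PROOF: The first sentence follows from (3.1). If there is no large cut then $p\geqslant0$ by Lemma 3.1, so (ii) follows from Theorem 2.4 and Lemma 3.2.

For (i), let $\bar w=(\bar z,\bar X)$ and $w=(z,X)$. Suppose first that $p$ is non-negative at every block of $\bar X$ and of $X$. Then $h(\bar w)>0$. Move $z$ along the segment given by the proof of Theorem 2.4 with $\varepsilon=h(\bar w)$, and move $X$ straight to $0$. Since
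$$P((1-\lambda)X)=(1-\lambda)^4P(X)\leqslant(1-\lambda)P(X),$$
this defines $\eta(\bar w,w)$ satisfying (1.1).

Suppose instead that $p$ is negative at some block of $\bar X$ or $X$. By Lemma 3.1 the sign vector of that block is a large cut. Use it in Lemma 3.2 at the point $w$, and put
$$\eta(\bar w,w)=\alpha^{-1}\max\{0,\ h(w)-h(\bar w)\}\,\xi.$$
Then (3.2) gives $h(w+\lambda\eta(\bar w,w))\leqslant h(w)-\lambda(h(w)-h(\bar w))$, which is (1.1).

Neither case requires a search for a large cut. Break ties by the least index and set unprescribed matrix entries to zero. The formulae for $\eta$ then consist of a bounded number of stages, each involving polynomially many comparisons, divisions, evaluations of polynomials of bounded degree, or linear systems of bounded size. They give rational output in polynomial time. ∎

**Remark.** Degree four is the least possible in Theorem 3.3 unless $\mathrm P=\mathrm{NP}$, since boundedness of a polynomial of degree at most three is decided by linear algebra. For convex polynomials of any degree the problem is solvable in polynomial time [**12**, Corollary 1.2].

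Hardness does not depend on infinite values. Consider the program

(P1) minimise $t$ subject to $h(w)+1-t\leqslant0$, $\ -t\leqslant0$.

THEOREM 3.4. *The quartic program (P1) is pre-invex, with a kernel computable in polynomial time, and satisfies the Slater condition. If there is a large cut, it attains the minimum $0$ at a point with coordinates in $\{-1,0,1\}$. Otherwise its value is $1$. Hence it is NP-hard to distinguish these two cases.*

PROOF: A common kernel is $(\eta(\bar w,w),\ \bar t-t)$, and both constraints are strict for large $t$. If $s$ is a large cut, take $t=0$, $z=0$ and every block equal to $s$. Since $B(0)=5$, we have $h\leqslant5-2(k+1)\leqslant-1$, so this point is feasible. If there is no large cut, the value is $1+\inf h=1$. ∎

**Remark.** A dual solution serves as a certificate for a lower bound. Suppose that positivity of the value, for quartic pre-invex programs satisfying the Slater condition, could always be certified by a proof of polynomial length checkable in polynomial time. Theorem 3.4 would then give $\mathrm{NP}=\mathrm{coNP}$. Unless these classes coincide, therefore, the Lagrangian dual of [**14**, Theorem 2.3] cannot be replaced by a dual without gap whose nearly optimal solutions are short and efficiently checkable.

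Finally, the constraints can be removed at the cost of a higher degree.

THEOREM 3.5. *From $(\Gamma,\ell)$ one can construct in polynomial time a non-negative pre-invex polynomial $f$ of degree sixteen which has a zero if there is a large cut, and has infimum $1$ otherwise.*

PROOF: For $r\geqslant1$ let
$$\pi_r(\omega)=\omega_{11}+\omega_{21}\omega_{22}+\dots+\omega_{r1}\cdots\omega_{rr}.$$
Every polynomial in $\lambda$ of degree at most $r$ with constant term $\pi_r(\omega)$ equals $\pi_r(\omega+\lambda d)$ for some $d$. Indeed, the $i$th product has degree at most $i$ in $\lambda$, and its coefficient of $\lambda^i$ is $d_{i1}\cdots d_{ii}$. The coefficients can therefore be matched in the order $i=r,\dots,1$.

Put $\Psi(w,a,b)=1+h(w)+a^2+b^2$. Obtain $f$ from $\Psi^2$ by substituting a copy of $\pi_2$ for each coordinate of $w$ and a copy of $\pi_4$ for each of $a$ and $b$, all in separate variables. This substitution is surjective. Moreover, any polynomial curve $(w(\lambda),a(\lambda),b(\lambda))$ of degrees at most $2,4,4$ is the image of a line through any prescribed preimage of its initial point.

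If there is no large cut, then $\Psi>1$ and $\inf\Psi=1$. The function $\Psi$ is pre-invex, being the sum of a pre-invex function and a convex function in separate variables. So is $\Psi^2$, since squaring is convex and increasing on $[1,\infty)$. Lifting its segments shows that $f$ is pre-invex, with infimum $1$.

Suppose that there is a large cut. Fix $(w,a,b)$, write $\Psi_0=\Psi(w,a,b)$, and take $\xi$ and $\alpha$ from Lemma 3.2. As $\nabla h(w)\neq0$, there is $\zeta$ with $\nabla h(w)\cdot\zeta=-\Psi_0$. Then
$$h(w+\lambda\zeta+t\xi)=h(w+t\xi)-\lambda\Psi_0+R(\lambda,t),$$
where $R$ is a linear combination of monomials $\lambda^it^j$ with $i\geqslant1$ and $2\leqslant i+j\leqslant4$. Put $t=\Lambda\lambda^2$ with $\Lambda\geqslant1$. For all real $\lambda$, each such monomial satisfies
$$|\lambda^it^j|=\Lambda^{-i/2}t^{j+i/2}\leqslant\Lambda^{-1/2}(t+t^4).$$
By (3.2), for large $\Lambda$ the curve $w(\lambda)=w+\lambda\zeta+\Lambda\lambda^2\xi$ therefore satisfies $h(w(\lambda))\leqslant h(w)-\lambda\Psi_0$ on all of $\mathbb R$. Thus
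$$a^2+b^2+h(w)-\lambda\Psi_0-h(w(\lambda))$$
is a non-negative polynomial in one variable of degree at most eight. It equals $a(\lambda)^2+b(\lambda)^2$ for polynomials of degree at most four. After a rotation of this pair we may assume $(a(0),b(0))=(a,b)$.

Along the resulting curve, $\Psi=(1-\lambda)\Psi_0$. Lifting it gives, at every point $y$, a direction $d$ with $f(y+\lambda d)=(1-\lambda)^2f(y)$. Hence $f$ has a zero and, being non-negative, is pre-invex. ∎

COROLLARY 3.6. *Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time algorithm which always returns a feasible rational point with objective value less than the minimum plus one, for either of the following classes:*

(i) *quartic pre-invex programs which satisfy the Slater condition and attain their minimum;*

(ii) *unconstrained pre-invex programs of degree sixteen which attain their minimum.*

PROOF: Run such an algorithm on (P1), or on the polynomial of Theorem 3.5, and stop it at its time bound. It produces a feasible point with objective value less than $1$ if and only if there is a large cut, and this can be checked in polynomial time. ∎
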